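# On the Convergence of the Dempe–Schmidt Algorithm for Two-Level Programming: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Dempe and Schmidt for their regularized descent method, in a corrected form. The data are smooth, the lower level is convex, the upper level objective has a positive definite Hessian in the lower level variable, and the feasible region is bounded. Consider a point satisfying their Slater, linear independence, strict complementarity and second order conditions. It is stationary if it is an accumulation point of the outputs for vanishing tolerance and regularization, or if it is the limit of the iterates. An accumulation point of the iterates is stationary under two further conditions that are implicit in the original argument. A polynomial example shows that this last assertion is false without some further condition.

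**Keywords:** two-level programming, regularization, feasible directions, stationary points

## 1. Introduction

Two-level programs model decisions whose outcome is determined by a second optimization problem, such as the reaction of an agent to a contract or the equilibrium of a chemical system. Let the lower level problem be

$$\Psi^0(y):=\operatorname*{Argmin}_x\{f(x,y)\mid x\in M(y)\},\qquad M(y):=\{x\mid g(x,y)\le0,\ h(x,y)=0\},$$

where $x\in R^n$, $y\in R^m$, and $g$, $h$ have $p$ and $q$ components. The optimistic two-level problem **(P)** is

$$\min_y\{\Phi_0(y)\mid G(y)\le0\},\qquad \Phi_0(y):=\min_x\{F(x,y)\mid x\in\Psi^0(y)\}.$$

Dempe and Schmidt [4] make the lower level solution unique by adding $\alpha F$ to $f$, and take descent steps while $\alpha$ is reduced. Their main result [4, Theorem 4.3] says that, under assumptions (A1)–(A7) and for $\alpha\searrow0$, an accumulation point of the computed sequence is stationary if it satisfies a second order condition (A8).

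The algorithm of [4] has a tolerance $\varepsilon'>0$ and is finite, so one has to say which infinite sequence is meant. Under the assumptions of [4] we obtain the following.

- For the sequence of *outputs*, with $\varepsilon'$ and $\alpha$ tending to zero, the assertion holds for every accumulation point satisfying (A8).
- For the *iterates* of a run continued indefinitely, it holds if the iterates converge. The proof in [4] uses such a limit.
- For an accumulation point of these iterates, it holds if the increases of the objective caused by reducing $\alpha$ are summable and each relevant active set is tried infinitely often near the point. The last paragraph of the proof in [4] relies on these properties.
- For arbitrary accumulation points of these iterates, it is false (Section 5). In this reading the theorem has to be restricted.

The proof in [4] rests on the theory of directional derivatives of optimal solutions from [1], a decomposition of the space of directions, results on pathfollowing, and a separate analysis for fixed $\alpha$. Ours needs only the Karush–Kuhn–Tucker (KKT) theorem, the implicit function theorem and elementary facts on polyhedra. There are two main simplifications. First, a descent direction with the fewest active constraints is automatically nondegenerate. Second, one linearization at the limit point bounds all nearby step-sizes from below. The constant rank assumption (A5) is not needed for convergence, the activity threshold $\gamma>0$ is arbitrary, and regularity is required only at the point considered.

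Several ingredients are known. The direction finding problem is of the type of Topkis and Veinott [11], and the use of a uniform decrease near a nonstationary point follows Polak [8]. Applying the implicit function theorem to a KKT system is classical [5]. From [4] we keep the rank argument of Lemma 3.7 and the idea of carrying strict inequalities from the limit point to the iterates along an equality constrained problem. For related methods see [2], [3, Chapter 6], [6], and more recently [7, 10].

Section 2 treats the regularized lower level. Section 3 states the algorithm and constructs a direction of descent, and Section 4 proves convergence. Section 5 contains the example and two supplements, which are proved in the Appendix and are not used in the convergence proof.

## 2. The regularized lower level problem

### 2.1. Preliminaries

We keep the numbering of the assumptions in [4]. The first three are in force throughout.

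**(A1)** $F,f,g,h,G$ are twice continuously differentiable.

**(A2)** For each $y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, $h(\cdot,y)$ is affine, and $\nabla^2_{xx}F(\cdot,y)$ is positive definite.

**(A3)** $M:=\{(x,y)\mid G(y)\le0,\ x\in M(y)\}$ is nonempty and bounded.

Let $Y$ be the projection of the compact set $M$ onto the $y$-space. For $y\in Y$ and $\alpha\ge0$ put

$$\Psi^\alpha(y):=\operatorname*{Argmin}_x\{f(x,y)+\alpha F(x,y)\mid x\in M(y)\}.\tag{2.1}$$

The Lagrangian of this problem is $L_\alpha:=f+\alpha F+\lambda^\top g+\mu^\top h$. For $\alpha>0$ there is exactly one solution $x_\alpha(y)$. We write $\Phi_\alpha(y):=F(x_\alpha(y),y)$, and $\Phi_\alpha:=+\infty$ outside $Y$.

At a point $\bar y\in Y$ we use the following conditions.

**(A4)** Some $x$ satisfies $g(x,\bar y)<0$ and $h(x,\bar y)=0$, and $\nabla_xh(\cdot,\bar y)$ has full row rank.

**(A8)** For each $x\in\Psi^0(\bar y)$ and each Lagrange multiplier $(\lambda,\mu)$ at $x$, the matrix $\nabla^2_{xx}L_0$ is positive definite on $\{d\mid\nabla_xh\,d=0,\ \nabla_xg_i\,d=0\text{ if }\lambda_i>0\}$.

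### 2.2. Continuity

**Lemma 2.1.** *Let (A4) and (A8) hold at $\bar y\in Y$. Then $\Psi^0(\bar y)$ consists of one point $\bar x$. If $y^k\in Y$, $\alpha^k\ge0$, $(y^k,\alpha^k)\to(\bar y,0)$ and $x^k\in\Psi^{\alpha^k}(y^k)$, then $x^k\to\bar x$.*

**Proof:** A solution $\bar x$ exists by (A3), and it has a multiplier $(\lambda,\mu)$ by (A4). On the segment from $\bar x$ to any solution $x'$, the function $f$ is constant and $L_0=f+\lambda^\top g\le f$. Also $L_0\ge f$ there, because $\bar x$ minimizes $L_0$. So $L_0$, $h$ and the $g_i$ with $\lambda_i>0$ are constant on the segment, and (A8) gives $x'=\bar x$.

Let $x^*\in M(\bar y)$ be an accumulation point of the bounded sequence $\{x^k\}$. Take any $x$ as in (A4). By the rank condition, its projections onto the affine spaces $\{h(\cdot,y^k)=0\}$ converge to $x$, so they eventually lie in $M(y^k)$. Comparing them with $x^k$ gives $f(x^*,\bar y)\le f(x,\bar y)$. By convexity such points $x$ are dense in $M(\bar y)$. Hence $x^*=\bar x$. □

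## 3. The algorithm

### 3.1. The direction finding problem

For $K\subseteq\{1,\dots,p\}$ set $\lambda_i=0$ outside $K$, write $z=(x,\lambda_K,\mu,y)$, and define

$$E(z,\alpha):=(\nabla_x^\top L_\alpha,\ g_K,\ h),\qquad c(z):=\big(G,\ (g_i)_{i\notin K},\ -\lambda_K\big).$$

We regard $F$ as a function of $z$. The KKT conditions are sufficient for the convex problem (2.1). Thus, for $\alpha>0$,

$$E(z,\alpha)=0,\ \ c(z)\le0\quad\Longrightarrow\quad y\in Y,\ \ \Phi_\alpha(y)=F(z).\tag{3.1}$$

With $\zeta=(d,\nu_K,\omega,r)$, the problem $D^0_\alpha(y,\lambda,\mu,K)$ of [4] reads

$$\min_{\zeta,s}\big\{s\ \big|\ \nabla F(z)\zeta\le s,\ \ c_i(z)+\nabla c_i(z)\zeta\le s\ \ \forall i,\ \ \nabla_zE(z,\alpha)\zeta=0,\ \ \|r\|\le1\big\}.\tag{3.2}$$

### 3.2. The steps of the method

Fix $\gamma>0$ and $\varepsilon,\delta,\rho\in(0,1)$. Call $K$ *admissible* at $(y,\alpha)$ if, at $x=x_\alpha(y)$, we have $g_i\ge-\gamma$ for $i\in K$ and $\nabla_x(g_K,h)$ has full row rank.

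A *trial* of an admissible set determines $(\lambda_K,\mu)$ by minimizing $\|\nabla_xL_\alpha\|$ at this $x$, and takes any optimal solution of (3.2). It then finds the largest $t\in\{\rho,\rho^2,\dots\}$ with

$$G(y+tr)\le0,\qquad\Phi_\alpha(y+tr)\le\Phi_\alpha(y)+\varepsilon ts.\tag{3.3}$$

We put $t=0$ if there is no such number, and $s=t=0$ if (3.2) has no optimal solution. An admissible set is *exact* if its constraints are active and $(\lambda,\mu)$ is a Lagrange multiplier of (2.1).

In these terms, the algorithm of [4, Section 4.2] is as follows.

*Step 1.* Choose $y^0\in Y$, $\alpha^0>0$, $\varepsilon'>0$ and $w<0$. Put $k=0$.

*Step 2.* Try the exact sets at $(y^k,\alpha^k)$ in any order, passing to Step 3′ as soon as $s<w$. If this does not happen, halve $w$. Then go to Step 2′ if $|w|<\varepsilon'$, and repeat Step 2 otherwise.

*Step 2′.* Search in the same way among all admissible sets not discarded in this iteration. If none gives $s<w$, halve $w$. Then *stop* if $|w|<\varepsilon'$, and repeat Step 2′ otherwise.

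*Step 3′.* If $t<\varepsilon'$, discard the set and go to Step 2′.

*Step 4.* Accept the trial as $(r^k,s^k,t^k)$ and put $y^{k+1}=y^k+t^kr^k$.

*Step 5′.* Put $\alpha^{k+1}=\delta\alpha^k$ if $\alpha^k>\varepsilon'$, and $\alpha^{k+1}=\alpha^k$ otherwise. Begin iteration $k+1$ at Step 2′ if $\alpha^k\le\varepsilon'$ and $|s^k|\le\varepsilon'$, and at Step 2 otherwise.

By construction,

$$\text{at a stop, every admissible set has had a trial with }s>-2\varepsilon'\text{ or }t<\varepsilon'.\tag{3.4}$$

A *continued run* is an infinite sequence of iterations in which, at each stop, we halve $\varepsilon'$, restore the discarded sets and return to Step 2. In such a run we allow any nonincreasing positive sequence $\alpha^k\to0$, for example $\alpha^k=\delta^k\alpha^0$. The branching in Step 5′ is unchanged.

### 3.3. A direction of descent

Let (A4) and (A8) hold at $\bar y$. In this subsection derivatives are evaluated at $(\bar x,\bar y)$, and $\varphi'[d,r]:=\nabla_x\varphi\,d+\nabla_y\varphi\,r$. Let $I:=\{i\mid g_i(\bar x,\bar y)=0\}$, and let $\Lambda$ be the polyhedron of Lagrange multipliers at $\bar x$ for $\alpha=0$.

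For a vertex $(\bar\lambda,\bar\mu)$ of $\Lambda$ put $J:=\{i\mid\bar\lambda_i>0\}$. Using this vertex in $L_0$, consider the convex quadratic program $Q(r)$:

$$\min_d\ \tfrac12d^\top\nabla^2_{xx}L_0\,d+d^\top\nabla^2_{xy}L_0\,r$$

$$\text{subject to}\quad h'[d,r]=0,\quad g_i'[d,r]=0\ \ (i\in J),\quad g_i'[d,r]\le0\ \ (i\in I\setminus J).$$

Whenever $Q(r)$ is feasible, it has a unique solution $d(r)$ by (A8). Put $K(r):=\{i\in I\mid g_i'[d(r),r]=0\}$.

Write $\bar z=(\bar x,\bar\lambda_K,\bar\mu,\bar y)$. By the KKT theorem, $d=d(r)$ if and only if, for some $K$ with $J\subseteq K\subseteq I$, the pair $(d,r)$ extends to a solution $\zeta$ of

$$\nabla_zE(\bar z,0)\zeta=0,\qquad g_i'[d,r]\le0\ \ (i\in I\setminus K),\qquad\nu_i\ge0\ \ (i\in K\setminus J).\tag{3.5}$$

The point $(\bar x,\bar y)$ is *stationary* if there are no vertex and no $r$ such that $Q(r)$ is feasible and

$$F'[d(r),r]<0,\qquad\nabla G_i(\bar y)r<0\ \text{ whenever }G_i(\bar y)=0.\tag{3.6}$$

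Since (3.5) is positively homogeneous, this is the optimality condition of [4, Theorem 3.5] for $\alpha=0$. Proposition 5.2 interprets it in terms of $\Phi_0$.

Let $S(r)$ be the set of maximizers of $\nabla_yL_0(\bar x,\bar y,\lambda,\mu)r$ over $(\lambda,\mu)\in\Lambda$. We need two more assumptions from [4], only at $\bar y$ and for $\alpha=0$.

**(A6)** The Jacobian of $(g_I,h)$ with respect to $(x,y)$ has full row rank.

**(A7)** For each vertex $(\bar\lambda,\bar\mu)$, each $K$ and each interior point $r$ of

$$T^K:=\{r\mid S(r)=\{(\bar\lambda,\bar\mu)\},\ K(r)=K\},$$

the solution of $Q(r)$ is strictly complementary. That is, (3.5) can be satisfied with all its inequalities strict.

**Lemma 3.1.** *Let (A4) and (A6)–(A8) hold at $\bar y\in Y$, and let $(\bar x,\bar y)$ be nonstationary. Then there are a vertex of $\Lambda$ and a set $K$ with $J\subseteq K\subseteq I$ such that $\nabla_x(g_K,h)$ has full row rank and (3.2) has a negative value at $(\bar z,0)$.*

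**Proof:** Take a vertex for which (3.6) is solvable, and let $C$ be the convex cone of all $r$ for which $Q(r)$ is feasible. By (3.5), the graph of $d(\cdot)$ is a finite union of polyhedral convex cones. Each of them, being a graph, is the graph of a linear map restricted to a closed cone. So $d(\cdot)$ is continuous on $C$.

By (A6), some $(d,r)$ satisfies the constraints of $Q(r)$ with all inequalities strict. At a vertex, $\nabla_x(g_J,h)$ has full row rank, so a small change of this $r$ can be compensated by a small change of $d$. Thus the interior of $C$ is nonempty, and hence dense in $C$. Consequently (3.6) holds on a nonempty open set $V\subseteq C$.

*Choose $r^*\in V$ for which $K:=K(r^*)$ has the fewest elements.* Near $r^*$ we have $K(r)\subseteq K$ by continuity. Hence $K(r)=K$ on a ball $B\subseteq V$ around $r^*$, and

$$\nabla_x(g_K,h)\,d(r)+\nabla_y(g_K,h)\,r=0\qquad(r\in B).$$

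Since $B$ spans $R^m$, the range of $\nabla_y(g_K,h)$ lies in that of $\nabla_x(g_K,h)$. By (A6), the latter matrix therefore has full row rank.

For $r\in B$ and $(\lambda,\mu)\in\Lambda$, the equation $\nabla_xL_0=0$ gives

$$\nabla_yL_0\,r=f'[d(r),r]+\sum_{i\in I}\lambda_i\,g_i'[d(r),r]\le f'[d(r),r].$$

Equality holds exactly when $\lambda$ vanishes outside $K$. This is the case for $(\bar\lambda,\bar\mu)$ and, by the rank property, for no other element of $\Lambda$. Thus $B\subseteq T^K$.

Now (A7) and (3.6), applied at $r^*$, yield $\zeta$ with $\nabla_zE(\bar z,0)\zeta=0$, $\nabla F(\bar z)\zeta<0$, and $\nabla c_i(\bar z)\zeta<0$ whenever $c_i(\bar z)=0$. As $c(\bar z)\le0$, a small positive multiple of $\zeta$ is feasible for (3.2) with some $s<0$. □

## 4. The step-size and convergence of the algorithm

### 4.1. Trials near a nonstationary point

**Lemma 4.1.** *Under the assumptions of Lemma 3.1, let $K$ be the set given there. There are $\kappa>0$ and a neighbourhood $U$ of $(\bar y,0)$ such that, at each $(y,\alpha)\in U$ with $y\in Y$ and $\alpha>0$, the set $K$ is admissible and every trial of it gives $s\le-\kappa$ and $t\ge\kappa$.*

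**Proof:** At $(\bar z,0)$, the Jacobian of $E$ with respect to $(x,\lambda_K,\mu)$ is

$$\begin{pmatrix}H&A^\top\\A&0\end{pmatrix},\qquad H=\nabla^2_{xx}L_0,\quad A=\nabla_x(g_K,h).$$

It is invertible, because $A$ has full row rank and $H$ is positive definite on $\ker A$ by (A8). This has two consequences near $(\bar z,0)$. The equation $\nabla_zE(z,\alpha)\zeta=0$ is equivalent to $\zeta=W(z,\alpha)r$ with a continuous matrix function $W$. Moreover, $E(z,\alpha)=0$ is equivalent to $z=\hat z(y,\alpha)$ with a $C^1$ map $\hat z$ satisfying

$$\hat z(\bar y,0)=\bar z,\qquad\nabla_y\hat z(\bar y,0)=W(\bar z,0).\tag{4.1}$$

In particular, (3.2) locally amounts to minimizing over $\|r\|\le1$ the continuous function

$$\sigma(z,\alpha,r):=\max\Big\{\nabla F(z)W(z,\alpha)r,\ \max_i\big[c_i(z)+\nabla c_i(z)W(z,\alpha)r\big]\Big\}.$$

Its optimal value is therefore continuous. Let $\bar s<0$ be the value at $(\bar z,0)$.

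Consider any sequence $(y^k,\alpha^k)\to(\bar y,0)$ with $y^k\in Y$ and $\alpha^k>0$. By Lemma 2.1, $x_{\alpha^k}(y^k)\to\bar x$, so $K$ is eventually admissible. Let $z^k,r^k,s^k,t^k$ come from any trials of $K$ at these points. It suffices to show that $-s^k$ and $t^k$ have a positive lower bound along a subsequence.

The least squares multipliers converge to $(\bar\lambda_K,\bar\mu)$, since $A$ has full row rank. Hence $z^k\to\bar z$ and $s^k\to\bar s$. Pass to a subsequence with $r^k\to\bar r$. Then $\sigma(\bar z,0,\bar r)=\bar s$, and (4.1) gives, as $t\searrow0$,

$$F(\hat z(\bar y+t\bar r,0))\le F(\bar z)+t\bar s+o(t),$$

$$c_i(\hat z(\bar y+t\bar r,0))\le(1-t)c_i(\bar z)+t\bar s+o(t).$$

Fix $t=\rho^j$ so small that the first right-hand side is less than $F(\bar z)+\varepsilon t\bar s$ and the others are negative. By continuity, for large $k$ the point $\tilde z^k:=\hat z(y^k+tr^k,\alpha^k)$ satisfies

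$$E(\tilde z^k,\alpha^k)=0,\qquad c(\tilde z^k)<0,\qquad F(\tilde z^k)<F(z^k)+\varepsilon ts^k.$$

By (3.1) and $F(z^k)=\Phi_{\alpha^k}(y^k)$, this $t$ passes the test (3.3). Hence $t^k\ge t$. □

### 4.2. Convergence for vanishing α

**Theorem 4.2.** *Assume (A1)–(A3), fix any $\gamma>0$, and let (A4) and (A6)–(A8) hold at $\bar y\in Y$. Then $(\bar x,\bar y)$ is a stationary point of* **(P)** *in each of the following cases.*

1. *$\bar y$ is an accumulation point of a sequence of points at which the algorithm stops, in separate runs or in one continued run, and the corresponding values of $\varepsilon'$ and $\alpha$ tend to zero.*
2. *$\bar y$ is the limit of the iterates of a continued run.*
3. *$\bar y$ is an accumulation point of the iterates of a continued run with*
$$\sum_{k\ge1}\max\{0,\ \Phi_{\alpha^k}(y^k)-\Phi_{\alpha^{k-1}}(y^k)\}<\infty,\tag{4.2}$$
*and each $K\subseteq I$ for which $\nabla_x(g_K,h)(\bar x,\bar y)$ has full row rank is tried along some subsequence of iterates tending to $\bar y$.*

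**Proof:** Suppose that $(\bar x,\bar y)$ is not stationary, and take $K$, $\kappa$ and $U$ from Lemma 4.1. By (3.4), no stop can occur in $U$ when $2\varepsilon'\le\kappa$. This settles case 1.

In the other two cases $t^ks^k\to0$. Indeed, (3.3) gives

$$\varepsilon t^k|s^k|\le\Phi_{\alpha^k}(y^k)-\Phi_{\alpha^k}(y^{k+1}).\tag{4.3}$$

In case 2 both terms on the right tend to $F(\bar x,\bar y)$ by Lemma 2.1. In case 3 the right-hand sides have bounded partial sums, by (4.2) and the boundedness of $F$ on $M$.

It follows that there are infinitely many stops. Otherwise $\varepsilon'$ is eventually constant, and $t^k\ge\varepsilon'$ forces $s^k\to0$. For large $k$ we then have $\alpha^k\le\varepsilon'$ and $|w|<|s^k|\le\varepsilon'$. So each further iteration begins at Step 2′, where halving $w$ would cause a stop. Hence $w$ is eventually constant, which contradicts $s^k<w<0$ and $s^k\to0$.

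Thus $\varepsilon'$ and $w$ tend to zero, and case 2 reduces to case 1. In case 3, $K$ is tried in $U$ in infinitely many iterations. Once $\varepsilon'$ and $|w|$ are less than $\kappa$, each such trial is accepted. Then $t^k|s^k|\ge\kappa^2$ infinitely often, a contradiction. □

**Remark 4.3.** In the original algorithm, with fixed $\varepsilon'$, the parameter $\alpha^k$ is eventually constant and at most $\varepsilon'$. In an infinite run, (4.3) would then give $t^ks^k\to0$, and the third paragraph of the proof would produce a stop. So the algorithm is finite under (A1)–(A3), and the outputs considered in case 1 exist.

## 5. Remarks about accumulation points and stationarity

**1.** Condition (4.2) cannot be omitted in case 3. A reduction of $\alpha$ near a point where (A8) fails can undo the descent achieved elsewhere. (Limitations of a different iteration with a vanishing parameter are discussed in [12, Section 4].)

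**Example.** Let $n=m=1$ and

$$F=x^2+15y^2+7y,\qquad f=y^2(x-1)^2,\qquad g=x^2-4,\qquad G=(y-2,\ -y-3).$$

Then $x_\alpha(y)=y^2/(y^2+\alpha)\in[0,1)$. For $\alpha=0$ the optimistic lower level solution is $1$ if $y\ne0$, and $0$ if $y=0$. Assumptions (A1)–(A4) hold everywhere. The constraint $g$ is inactive at all these solutions, so (A6), (A7) and the rank condition (A5) stated below hold trivially.

At $\bar y=-1/4$ we have $\nabla^2_{xx}L_0=1/8$, so (A8) holds. This point is not stationary, since $G(\bar y)<0$, $d(1)=0$ and $F'[0,1]=-1/2$.

Take $\rho=1/2$, $\varepsilon=1/40$, $w=-1/4$, any $\varepsilon'\in(0,1/4]$, any $\gamma\in(0,3)$, and $\alpha^{k+1}=\alpha^k/2$. The only admissible set is $K=\emptyset$, and it is exact. With $x=x_\alpha(y)$, problem (3.2) becomes

$$\min_{|r|\le1}\ \max\Big\{\Phi_\alpha'(y)r,\ \ x^2-4+2x\,x_\alpha'(y)r,\ \ \big|y+r+\tfrac12\big|-\tfrac52\Big\}.\tag{5.1}$$

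For every sufficiently small $\eta>0$, two iterations from $(y,\alpha)=(\eta,\eta^2)$ proceed as follows.

*First iteration.* Here $x=1/2$ and $x_\alpha'(y)=1/(2\eta)$. The third entry in (5.1) is minimized only at $r=-1/2-\eta$, where the first two entries tend to $-\infty$ as $\eta\searrow0$. So this $r$ is the unique optimal direction, and $s=-5/2$.

The step $t=1/2$ leads to $\eta/2-1/4$. It lowers $\Phi_\alpha$ from $1/4+O(\eta)$ to $3/16+O(\eta)$. It is accepted, because the required decrease is $1/32$.

*Second iteration.* Now $(y,\alpha)=(\eta/2-1/4,\ \eta^2/2)$, so $x=1+O(\eta^2)$ and $x_\alpha'(y)=O(\eta^2)$. At $r=1$ the entries in (5.1) are $-1/2$, $-3$ and $-5/4$, up to $O(\eta)$. The first entry is strictly decreasing in $r$. So $r=1$ is the unique optimal direction, and $s=-1/2+O(\eta)$.

The current value is $3/16+O(\eta)$. The step $t=1/2$ gives $59/16+O(\eta)$ and fails. The step $t=1/4$ leads to $y=\eta/2$, where $x_\alpha(y)=1/3$ and the value is $1/9+O(\eta)$. It is accepted, because the required decrease is $1/320+O(\eta)$.

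After $\alpha$ is halved, the state is $(\eta/2,\ \eta^2/4)$. This is the initial state with $\eta/2$ in place of $\eta$, so the pattern repeats without a stop. The odd iterates converge to the nonstationary point $-1/4$. Thus [4, Theorem 4.3] fails if it is read as a statement about all accumulation points of the iterates with $\alpha^{k+1}=\delta\alpha^k$.

**2.** In the example, (A8) fails at the other accumulation point, $y=0$. Without such a degenerate point, (4.2) is automatic.

**Proposition 5.1.** *Let $y^k\in Y$ and $0<\alpha^k\searrow0$. If (A4) and (A8) hold at every accumulation point of $\{y^k\}$, then (4.2) holds.*

The other condition in case 3 can be avoided by a change in the search. Suppose that each iteration tries all admissible sets and takes a trial with the least product $ts$, and that $\alpha^k\searrow0$. If (A4) and (A6)–(A8) hold at every accumulation point, then all of these points are stationary. Indeed, Proposition 5.1 and (4.3) give $t^ks^k\to0$, while Lemma 4.1 would give $t^ks^k\le-\kappa^2$ near a nonstationary one.

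**3.** The remaining assumption of [4] is the following.

**(A5)** For each $K\subseteq I$, the rank of $\nabla_x(g_K,h)(x,y)$ with $x\in\Psi^0(y)$ is constant for $y$ near $\bar y$.

Its only role here is to turn stationarity into a statement about directional derivatives. The argument is the usual selection of smooth pieces, cf. [9].

**Proposition 5.2.** *Let (A4), (A5) and (A8) hold at $\bar y\in Y$, and let $(\bar x,\bar y)$ be stationary. If $\nabla G_i(\bar y)r<0$ whenever $G_i(\bar y)=0$, then*

$$\liminf_{t\searrow0}\ t^{-1}[\Phi_0(\bar y+tr)-\Phi_0(\bar y)]\ge0.$$

## Appendix

The projection used in Lemma 2.1 shows that (A4) persists near $\bar y$. Hence Lagrange multipliers exist there.

**Proof of Proposition 5.1:** Put $x^k=x_{\alpha^k}(y^k)$, $\tilde x^k=x_{\alpha^{k-1}}(y^k)$, $\tau_k=\|\tilde x^k-x^k\|$ and $\beta_k=\alpha^{k-1}-\alpha^k$. Since $F$ is Lipschitz on $M$ and $\sum\beta_k<\infty$, it suffices to show $\tau_k=O(\beta_k)$.

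If this fails, then along a subsequence

$$\tau_k>0,\qquad\beta_k/\tau_k\to0,\qquad y^k\to\bar y,\qquad(\tilde x^k-x^k)/\tau_k\to d\ne0.$$

Both $x^k$ and $\tilde x^k$ tend to $\bar x$ by Lemma 2.1.

Choose multipliers $(\lambda^k,\mu^k)$ at $x^k$. They are bounded. Otherwise a normalized limit $(\lambda,\mu)\ne0$, $\lambda\ge0$, would give a convex function $\lambda^\top g(\cdot,\bar y)+\mu^\top h(\cdot,\bar y)$ with minimum $0$ at $\bar x$, and (A4) would force first $\lambda=0$ and then $\mu=0$. So we may assume $(\lambda^k,\mu^k)\to(\bar\lambda,\bar\mu)\in\Lambda$.

Write $L^k=L_{\alpha^k}(\cdot,y^k,\lambda^k,\mu^k)$. The optimality of $\tilde x^k$ for $\alpha^{k-1}$ gives

$$\big[L^k(\tilde x^k)-L^k(x^k)\big]+\sum_i\lambda_i^k\big[-g_i(\tilde x^k,y^k)\big]\le\beta_k\big[F(x^k,y^k)-F(\tilde x^k,y^k)\big]=o(\tau_k^2).$$

Every term on the left is nonnegative, hence $o(\tau_k^2)$. Since $\nabla L^k(x^k)=0$, Taylor's formula yields $d^\top\nabla^2_{xx}L_0\,d=0$. If $\bar\lambda_i>0$, then $g_i(x^k,y^k)=0$ for large $k$ and $g_i(\tilde x^k,y^k)=o(\tau_k^2)$, so $\nabla_xg_i\,d=0$. Likewise $\nabla_xh\,d=0$. This contradicts (A8). □

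**Proof of Proposition 5.2:** Choose $t_k\searrow0$ realizing the lower limit. For large $k$ the point $y^k=\bar y+t_kr$ belongs to $Y$. Choose $x^k\in\Psi^0(y^k)$ with $F(x^k,y^k)=\Phi_0(y^k)$. By Lemma 2.1, $x^k\to\bar x$.

The multiplier set at $x^k$ contains no line, so it has a vertex $(\lambda^k,\mu^k)$. Along a subsequence, the support of $\lambda^k$ is a fixed set $K\subseteq I$. The matrix $\nabla_x(g_K,h)$ has full row rank at $(x^k,y^k)$, and by (A5) also at $(\bar x,\bar y)$. Hence the multipliers converge to a vertex of $\Lambda$ with $J\subseteq K$.

The derivation of (4.1) applies to this vertex and this $K$. So $z^k:=(x^k,\lambda^k_K,\mu^k,y^k)$ equals $\hat z(y^k,0)$ for large $k$, and $(z^k-\bar z)/t_k\to\zeta:=W(\bar z,0)r$. Since $c(z^k)\le0$, the vector $\zeta$ satisfies (3.5). The lower limit therefore equals $\nabla F(\bar z)\zeta=F'[d(r),r]$, which is nonnegative by stationarity. □
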